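# A Short Proof of the Ego-net Friend Suggestion Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the friend suggestion guarantee of Epasto, Lattanzi, Mirrokni, Sebe, Taei and Verma. In their model, each of $n$ people draws a constant number $k\ge 2$ of interests out of $n/\log^2 n$, and people who share an interest are linked with constant probability. A suggested pair is good if it shares an interest, and is counted once for each common friend. With high probability, the common friends feature makes asymptotically $k-1$ bad suggestions per good one. The ego-network friendship score, computed with connected components, finds every good pair and makes only $O(\log^{11}n)$ bad suggestions. The proof uses one Chernoff bound and one first moment bound, and is otherwise deterministic.

## 1. INTRODUCTION

Two people with a common friend may know that friend from unrelated contexts. The *ego-network friendship score* of Epasto et al. [3] therefore counts a common friend only if the two people fall in the same cluster of that friend's neighborhood.

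The main guarantee for this score [3, Lemma 3] concerns a random model of people and interests, with connected components as clusters. Let $J^+$ and $J^-$ be the good and bad suggestions of the common friends feature. The guarantee says that, with high probability:

1. $|J^+|=\Theta(|J^-|)$;
2. the ego-network score also makes the suggestions in $J^+$;
3. the ego-network score makes only $o(|J^+|)$ bad suggestions.

The original argument is a sketch that exposes the randomness in stages. It bounds the size of each community, and then the degrees inside it. It proves that neighborhoods in an Erdős–Rényi graph are connected by bounding a neighborhood, then an intersection of two neighborhoods, and then the chance of missing that intersection. This takes four Chernoff bounds, in addition to a count of the pairs of people with two shared interests.

Our first contribution is to remove these stages. Given at most three people with a common interest, we ask of each other person a single question: does this person hold the interest and know all of them? The answers are independent, so their count is exactly binomial. For one person this count gives the degrees, for two it gives a common friend, and for three it gives a path in that friend's ego-net. Community sizes and Erdős–Rényi graphs are not needed.

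Our second contribution is to close a gap. The sketch in [3] asserts that two communities merge in an ego-net only if the ego shares two interests with someone. However, three mutual friends with interests $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$ also cause a merge. Such triangles, doubly shared interests and repeated draws are all short cycles in the graph of people and interests, so one count handles them together.

The shorter argument also yields sharper conclusions: the ratio in claim 1 is determined, and the bound in claim 3 becomes polylogarithmic.

Section 2 discusses earlier work, Section 3 fixes the definitions, Section 4 contains the entire proof, and Section 5 concludes. The statement in [3] does not specify how suggestions are counted. We count them node by node, as its proof does, and we treat both a single node and the whole graph. Appendix A, which the proof does not use, settles other conventions, including two under which one of the three claims is false.

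## 2. RELATED WORKS

The model, the score and the guarantee are due to Epasto et al. [3]. So are the plan of matching ego-net components with interests and the idea of connecting an ego-net by paths of length two. Their separate running time bounds for ego-net construction are not our subject. Subsequently, Epasto, Lattanzi and Paes Leme [4] used ego-net partitions to recover overlapping clusters, with provable guarantees. We know of no proof of the friend suggestion guarantee other than the sketch in [3].

Both of our tools are classical. Uniform estimates for the common neighbors of bounded sets are the simplest case of the extension counts of Spencer [9], and Arora et al. [2] use such estimates inside overlapping communities. Discarding the few nodes near short cycles is a standard step for sparse random graphs; see for instance Massoulié [8]. What we add is the observation that one estimate of each kind suffices here.

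In a different line of work, Karjalainen, van Leeuwaarden and Leskelä [7] computed subgraph densities in thinned random intersection graphs, including the contribution of triangles formed by three different communities. Finally, Gösgens and Dreveton [5] recover disjoint communities using pairs of triangles with a common edge. The same subgraph certifies a good suggestion in our proof.

## 3. PRELIMINARIES

Throughout, the integer $k\ge2$ and the probability $p\in(0,1]$ are constants, as in [3]. An event holds *w.h.p.* if its probability tends to $1$ as $n\to\infty$. We write $f\sim g$ for $f=(1+o(1))g$, with an error term that is uniform over all people and interests involved.

**Definition 1 (Model).** *There are $n$ people and $M=\lfloor n/\log^2 n\rfloor$ interests. Each person makes $k$ independent uniform draws from the interests, and holds the interests drawn. Each pair of people tosses an independent coin with success probability $p$. Two people are adjacent in the social graph $G$ if they share an interest and their coin succeeds.*

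Let $N(u)$ be the set of neighbors of $u$ in $G$, and let $Z_u$ be the subgraph induced on $N(u)$. The *affiliation graph* $B$ is the bipartite multigraph on people and interests with one edge per draw. Two parallel edges form a cycle of length $2$. A person is *clean* if it lies on no cycle of $B$ of length at most $6$.

**Definition 2 (Suggestions).** *A node $u$ suggests every unordered pair of distinct nodes $v,w\in N(u)$. The suggestion is good if $v$ and $w$ share an interest, and bad otherwise. It is kept if $v$ and $w$ lie in the same connected component of $Z_u$. The sets of all good and all bad suggestions $(u,\{v,w\})$ are $J^+$ and $J^-$.*

The number of common friends of $v$ and $w$ is thus the number of nodes that suggest the pair. The ego-network friendship score $W(v,w)$ is the number of these suggestions that are kept. The score produces the pair when $W(v,w)>0$.

We use the Chernoff bound in the following form [6, Corollary 2.3]. If $X$ is binomial with mean $\mu$ and $0<\epsilon\le1$, then
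$$\Pr(|X-\mu|\ge\epsilon\mu)\le 2e^{-\epsilon^2\mu/3}.$$

## 4. FRIEND SUGGESTION VIA COMMON NEIGHBORS AND SHORT CYCLES

In this section we prove two properties of the model and then deduce the guarantee from them.

### 4.1 Two properties of the model

For a set $S$ of people who all hold interest $i$, let $N_i(S)$ be the set of people outside $S$ who hold $i$ and are adjacent to every member of $S$. We omit braces, writing for example $N_i(u,v)$.

**Fact 1.** *W.h.p., $|N_i(S)|\sim kp^{|S|}\log^2 n$ for every set $S$ of one, two or three people and every interest $i$ that they all hold.*

*Proof.* Fix $S$ and $i$, and condition on draws of $S$ in which every member holds $i$. A person $x\notin S$ is in $N_i(S)$ exactly when one of its draws is $i$ and its $|S|$ coins with $S$ succeed. Different people $x$ use different draws and coins, so $|N_i(S)|$ is binomial with mean
$$(n-|S|)\left(1-(1-1/M)^k\right)p^{|S|}\sim kp^{|S|}\log^2 n .$$
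The Chernoff bound with $\epsilon=\log^{-1/4}n$ gives failure probability $e^{-\Omega(\log^{3/2}n)}$. A union bound over the at most $n^4$ choices of $(S,i)$ completes the proof. $\square$

**Fact 2.** *A given person is clean with probability $1-O(\log^6 n/n)$. W.h.p., all but at most $\log^7 n$ people are clean.*

*Proof.* A cycle of length $2r$ through $u$ is specified by a sequence of $r-1$ further people and an ordered pair of distinct draws for each of its $r$ people. It is present only if $r$ disjoint pairs of draws agree, which has probability $M^{-r}$. Hence $u$ fails to be clean with probability at most
$$\sum_{r=1}^{3} n^{r-1}k^{2r}M^{-r}=O(\log^6 n/n).$$
Markov's inequality gives the second claim. $\square$

### 4.2 The guarantee

**Theorem 1.** *Let $k\ge2$ and $p\in(0,1]$ be constants, and put $D=kp\log^2 n$. In the model above, w.h.p.:*

*(a) $|J^+|\sim nkD^2/2$ and $|J^-|\sim(k-1)|J^+|$.*

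*(b) Every pair that shares an interest, and so every pair suggested in $J^+$, has $W>0$.*

*(c) Only $O(\log^{11}n)=o(|J^+|)$ bad suggestions are kept.*

*(d) Every clean node makes $\sim kD^2/2$ good and $\sim k(k-1)D^2/2$ bad suggestions, and exactly its good suggestions are kept.*

Parts (a)–(c) are the three claims of [3, Lemma 3] for the whole graph. Since a given node is clean w.h.p., part (d) gives the three claims for a single ego-net.

*Proof.* Assume that the events of Facts 1 and 2 hold. The neighborhood $N(u)$ is the union of the *classes* $N_i(u)$, one for each interest $i$ of $u$. Each class has size $\sim D$, so all degrees are $O(\log^2 n)$.

*Each class is connected.* For distinct $v,w\in N_i(u)$, Fact 1 provides $x\in N_i(u,v,w)$, and $v,x,w$ is a path inside the class. Moreover, any two people $v,w$ who hold $i$ lie in a common class: Fact 1 provides $u\in N_i(v,w)$, and then $v,w\in N_i(u)$. This proves (b).

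*The classes of a clean node are separated.* Let $u$ be clean. It lies on no $2$-cycle, so it has $k$ distinct interests. Take $v\in N_i(u)$ and $w\in N_j(u)$ with $i\ne j$, allowing $v=w$. If $v$ and $w$ both held some interest $\ell$, then
$$i,\;v,\;\ell,\;w,\;j$$
would be a walk in $B$ avoiding $u$. This walk contains a path from $i$ to $j$ of length at most $4$, which $u$ closes into a cycle of length at most $6$, a contradiction.

So the $k$ classes are disjoint, and members of different classes share no interest and hence no edge. The classes are therefore the components of $Z_u$. The $\sim kD^2/2$ pairs within classes are good and kept, and the $\sim\binom k2D^2$ pairs across classes are bad and not kept. This proves (d).

*The other nodes are negligible.* At most $\log^7 n$ nodes are not clean, and each makes $O(\log^4 n)$ suggestions, for a total of $O(\log^{11}n)$. Summing (d) over the clean nodes now gives (a) and (c). $\square$

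**The Adamic–Adar score.** This score [1] gives weight $1/\log|N(u)|$ to each suggestion made by $u$. All degrees are $\Theta(\log^2 n)$ by Fact 1, so these weights are asymptotically equal. The ratio of bad to good total weight therefore also tends to $k-1$.

**Limitation of the result.** Like the guarantee in [3], Theorem 1 compares all the suggestions that the features generate. It does not compare their rankings or the effect of a score threshold, and it concerns only clustering by connected components.

## 5. CONCLUSIONS AND FUTURE WORKS

The friend suggestion guarantee follows from two properties. Any one, two or three members of a community have about the expected number of common friends in it, and few people lie on short cycles of the affiliation graph. Since the deduction is deterministic, a natural next step is to look for analogous properties in models with communities of unequal size. Models with edges between people who share no interest would need a further idea, because the separation step uses the absence of such edges.

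## 6. REFERENCES

[1] L. A. Adamic and E. Adar. Friends and neighbors on the web. *Social Networks*, 2003.

[2] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. In *EC*, 2012.

[3] A. Epasto, S. Lattanzi, V. Mirrokni, I. O. Sebe, A. Taei, and S. Verma. Ego-net community mining applied to friend suggestion. *PVLDB*, 9(4):324–335, 2015.

[4] A. Epasto, S. Lattanzi, and R. Paes Leme. Ego-splitting framework: from non-overlapping to overlapping clusters. In *KDD*, 2017.

[5] M. Gösgens and M. Dreveton. Recovering small communities in the planted partition model. arXiv:2504.01663, 2025.

[6] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[7] J. Karjalainen, J. S. H. van Leeuwaarden, and L. Leskelä. Parameter estimators of sparse random intersection graphs with thinned communities. arXiv:1802.01171, 2018.

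[8] L. Massoulié. Community detection thresholds and the weak Ramanujan property. In *STOC*, 2014.

[9] J. Spencer. Counting extensions. *Journal of Combinatorial Theory, Series A*, 55:247–255, 1990.

## APPENDIX

## A. OTHER WAYS OF COUNTING SUGGESTIONS

We consider four other readings of the three claims in Section 1. The claims hold under the first two. Under each of the last two, one claim is false, which explains the form of Theorem 1. All statements below hold w.h.p.

**Suggestions received by one user.** Only $O(\log^9 n)$ nodes have a neighbor that is not clean. By symmetry, a given user $v$ has only clean neighbors. Each of them suggests to $v$ asymptotically $D$ good and $(k-1)D$ bad candidates, and exactly the good ones are kept. All three claims hold.

**Excluding existing friends.** Let $p<1$, since otherwise no good suggestion remains. A node $v\in N_i(u)$ is non-adjacent to
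$$|N_i(u)|-1-|N_i(u,v)|\sim(1-p)D$$
other members of its class, while bad pairs are never adjacent. So the good counts are asymptotically multiplied by $1-p$, and the bad counts do not change. All three claims hold.

**Counting each pair once in the whole graph.** By Fact 1 and the degree bound, each good pair has $\Theta(\log^2 n)$ common friends. By Theorem 1(a), there are therefore $\Theta(n\log^2 n)$ distinct good pairs. Claims 2 and 3 follow from parts (b) and (c).

Claim 1 fails, because the common friends feature is even worse than stated. Suppose a bad pair $v,w$ has two common friends $u,u'$. Then $u$ shares an interest $i$ with $v$ and a different interest $j$ with $w$. There is a walk of length $6$ in $B$ from $i$ to $j$ through $v,u',w$, so $u$ lies on a cycle of length at most $8$. The count in Fact 2, taken up to $r=4$, shows that there are at most $\log^9 n$ such nodes $u$. Thus all but $O(\log^{13}n)$ members of $J^-$ concern pairs that are suggested only once, and there are $\Theta(n\log^4 n)$ distinct bad pairs.

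**Requiring every common friend to keep every good pair.** Part (b) says that each good pair is kept by some common friend, and part (d) says that it is kept by every clean one. For $p<1$, the word "clean" cannot be dropped.

A fixed multigraph with $a$ people, $b$ interests and $e$ edges has at most $n^aM^b(k/M)^e$ copies in $B$ in expectation. The union of two distinct intersecting cycles has $e>a+b$. So the expected number of pairs of distinct intersecting cycles of length at most $6$ is $o(1)$.

Let $X$ count the $6$-cycles of $B$ whose three people span exactly two edges of $G$. Then $\mathbb E X=\Theta(\log^6 n)$. Potential cycles on disjoint triples of people occur independently, so $\operatorname{Var}X\le\mathbb EX+o(1)$. By Chebyshev's inequality, $X>0$.

Take such a cycle $u,i,v,\ell,w,j$, where $vw$ is the missing edge. It is the only cycle of length at most $6$ through $u$. The walk argument in Theorem 1 then shows that the classes of $u$ are disjoint, and that $\{v,w\}$ is the only pair across classes that shares an interest. Since $vw$ is not an edge, $v$ and $w$ lie in different components of $Z_u$. So this good suggestion is not kept at $u$, although by part (b) the pair is kept at another node.
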